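# Greedy Beats Exact: Thompson Sampling for Combinatorial Semi-bandits Learns the Equilibria of Its Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Thompson sampling (CTS) draws parameters from a posterior and plays the action that an offline oracle returns for them. An exact oracle is usually treated as the ideal choice, and the greedy oracle as a concession to NP-hardness. We show that this ordering can be wrong. For every deterministic oracle, the actions of CTS are pure equilibria of a bidding game, at parameters that approach the true means. The rate is polynomial when arms are selected in groups of bounded size. CTS therefore inherits the price of anarchy of its oracle, which for greedy algorithms equals the approximation ratio. In particular, with any greedy algorithm that selects up to $K$ of $m$ arms one at a time, unmodified CTS has approximation regret $O(\sqrt{mKT\log T})$, without gap, monotonicity or independence assumptions. With an exact oracle and submodular rewards the inherited ratio is only $1/2$, and this is tight. We construct bounded-degree coverage instances on which CTS with the greedy oracle has regret $O(K\log T)$ against the optimum, while CTS with any exact oracle stays near half of the optimum for $e^{\Omega(K)}$ rounds.

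## 1 Introduction

In a stochastic multi-armed bandit, an agent chooses repeatedly among arms with unknown means and learns only about the arms it chooses. The two standard approaches are upper confidence bounds (UCB) [Auer et al., 2002] and Thompson sampling (TS) [Thompson, 1933; Agrawal and Goyal, 2013]. In a combinatorial multi-armed bandit (CMAB), an action is a set of arms and the outcomes of all of them are observed. Both approaches then rely on an offline *oracle* that turns a parameter vector into an action.

For UCB the role of the oracle is simple. If the reward is monotone in the means, an $\alpha$-approximate oracle yields an $\alpha$ fraction of the optimal reward, up to a regret that is polynomial in the problem size [Chen et al., 2016; Wang and Chen, 2017]. A better oracle gives a better guarantee.

TS has no comparable theory. Its first general analysis assumed an exact oracle and showed that some approximation oracles cause linear regret [Wang and Chen, 2018]. Kong et al. [2021] proved that the greedy oracle is usable, at a cost of order $\log T/\Delta^2$, where $\Delta$ is the smallest margin in any greedy step. Perrault [2022] obtained gap-dependent approximation regret bounds for oracles that decompose into exactly solved subproblems. This line of work asks how much of the exact-oracle theory survives approximation.

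One detail of the bound of Kong et al. suggests a different question. Their arms are selected in groups called *units*. The additive term in their bound is exponential in the size of one unit, whereas the corresponding term for exact oracles is exponential in the size of a whole action. Could the greedy oracle be the better choice, even if exact optimization were free?

In this paper we show that it can, and we explain why. View each unit as a bidder and its posterior sample as a bid. A selected unit is observed, so its bid becomes accurate. A rejected unit may keep a wrong posterior, but occasionally it samples a value near the truth, and it is explored if that bid is enough to win. What CTS cannot do quickly is make many rejected units bid accurately in the same round. It therefore reaches an *equilibrium*, in which no rejected unit can enter by correcting its own bid. We prove three results along these lines.

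1. **CTS inherits the guarantee that its oracle has in equilibrium** (Theorems 3 and 4). This holds for every deterministic oracle. For threshold oracles, no larger ratio admits such a bound uniformly over reparametrizations (Theorem 2).
2. **Greedy algorithms lose nothing in equilibrium** (Lemma 1). For single-arm units, CTS with any greedy algorithm therefore matches the worst-case regret order of combinatorial UCB. For units of bounded size, the bound remains gap-free and polynomial in the problem size.
3. **Exact oracles do lose** (Theorem 1). For submodular rewards they guarantee the ratio $1/2$ in polynomially many rounds. On bounded-degree coverage problems, any larger constant can take exponentially many rounds. The greedy oracle guarantees $1-1/e$.

## 2 Related Work

With an exact oracle, Wang and Chen [2018] and Perrault et al. [2020] prove logarithmic regret for CTS, with an additive term exponential in the size of the optimal action. Wang and Chen [2018] and Zhang and Combes [2021] show that exponential waiting times really occur. Their examples use action sets in which many arms must be exchanged together. In our lower bound every $K$-subset of units is feasible, the reward is submodular, all degrees are bounded, and the greedy oracle removes the waiting time.

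For matroids with linear rewards, Wang and Chen [2018] obtain a polynomial gap-dependent bound without independence. Polynomial bounds for other linear problems are known when the Beta posterior is replaced by a suitably scaled Gaussian [Zhang and Combes, 2024; Huang et al., 2026]. We leave the algorithm unchanged.

The closest works are Kong et al. [2021] and Perrault [2022]. Both give gap-dependent bounds, and both assume independent arms when Beta priors are used. Perrault notes that the usual conversion to a gap-free bound is unavailable for CTS, since CTS is not minimax optimal in general. We show that this obstruction disappears for greedy oracles with single-arm units. We are not aware of an earlier gap-free approximation regret bound for CTS with Beta priors that is polynomial in the problem size.

Our equilibrium viewpoint is borrowed from mechanism design. Lucier and Borodin [2010] show that greedy allocation rules have a price of anarchy close to their approximation ratio, using a form of the loser independence of Chekuri and Gamzu [2009]. Dütting and Kesselheim [2015] relate the price of anarchy to threshold bids, and show that exact optimization can do worse than greedy. Lemma 1 is an elementary statement of the same kind. Our class of greedy oracles is modeled on the priority algorithms of Borodin et al. [2003]. The new step is the connection between these equilibria and the trajectory of TS.

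## 3 Setting

We use the unit model of Kong et al. [2021] with a general action set. The $m$ base arms are partitioned into a set $\mathcal U$ of $n$ units, each containing at most $d$ arms. An action $S\in\mathcal S\subseteq 2^{\mathcal U}$ contains at most $K\le n$ units, and $\cup S$ denotes its arms. In round $t$ the agent chooses $S_t$, an outcome vector $X_t\in[0,1]^m$ is drawn, and $X_{t,i}$ is revealed for $i\in\cup S_t$. For $\theta\in[0,1]^m$, we write $\theta_s$ for the coordinates in unit $s$ and $\theta_{-s}$ for the rest.

**Assumption 1.** The vectors $X_t$ are i.i.d. with mean $\mu$. Arms in the same unit are independent. Different units may be arbitrarily correlated.

**Assumption 2.** The expected reward of $S$ is $r(S,\mu)$, where for all $\theta,\theta'\in[0,1]^m$,
$$|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in\cup S}|\theta_i-\theta_i'|.$$

In particular, $r(S,\theta)$ depends only on the arms in $\cup S$. Let $\mathrm{OPT}(\theta)=\max_{S\in\mathcal S}r(S,\theta)$.

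An *oracle* is a Borel map $A:[0,1]^m\to\mathcal S$. It is *$\alpha$-approximate* if $r(A(\theta),\theta)\ge\alpha\,\mathrm{OPT}(\theta)$ for all $\theta$, and *exact* if this holds with $\alpha=1$. We allow any $\alpha>0$, so cost minimization is covered by taking $r\le0$ and $\alpha\ge1$. The approximation regret is
$$R_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(\mu)-r(S_t,\mu)\big)^+ .$$
Because of the positive part, good rounds do not offset bad ones. Throughout, $T\ge2$ and $L=\ln(2dT)$.

A *priority oracle* is an oracle of the following form.

> **Algorithm 1: Priority oracle on input $\theta$**
> 1. Start with the empty list $P$.
> 2. Give each unit $s\notin P$ a priority in $\mathbb R\cup\{-\infty\}$ that depends only on $s$, $\theta_s$, the list $P$, and the parameters of the units in $P$.
> 3. If no unit has finite priority, return the units in $P$. Otherwise append the unit of highest priority, breaking ties by a fixed order, and go to step 2.

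We call a problem *submodular* if $\mathcal S$ consists of all $K$-subsets of $\mathcal U$, and $r$ extends to all subsets so that Assumption 2 holds and each $r(\cdot,\theta)$ is nonnegative, monotone and submodular. The oracle $\mathtt{Greedy}$ uses the priority $r(P\cup\{s\},\theta)$ while $|P|<K$, and $-\infty$ afterwards.

**Definition 1 (Equilibrium).** An action $S$ is an *equilibrium of $A$ at $\nu\in[0,1]^m$* if there is a vector $\theta$ such that

- $A(\theta)=S$;
- $\theta_s=\nu_s$ for every $s\in S$;
- $s\notin A(\nu_s,\theta_{-s})$ for every $s\notin S$.

The oracle is *$\alpha$-approximate in equilibrium* if $r(S,\nu)\ge\alpha\,\mathrm{OPT}(\nu)$ for every $\nu$ and every equilibrium $S$ at $\nu$.

In auction terms, $\nu$ lists the values and $\theta$ lists the bids. The winners bid truthfully, and no loser would win by doing so. Taking $\theta=\nu$ shows that $A(\nu)$ is always an equilibrium at $\nu$, but there may be worse ones.

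**Lemma 1.**

(a) The only equilibrium of a priority oracle $A$ at $\nu$ is $A(\nu)$. Hence an $\alpha$-approximate priority oracle is $\alpha$-approximate in equilibrium.

(b) For a submodular problem, every exact oracle is $1/2$-approximate in equilibrium.

The proof is in Appendix B.

**An example: probabilistic maximum coverage (PMC).** The units are the left nodes of a bipartite graph, whose right nodes are called users. The arms of a unit are its edges, and their means are called weights. The reward of a set $S$ of $K$ left nodes is
$$r(S,\theta)=\sum_{w}\Big(1-\prod_{u\in S:\,(u,w)\text{ is an edge}}(1-\theta_{(u,w)})\Big).$$
This problem is submodular with $B=1$, and $d$ is the largest left degree.

## 4 Algorithm

We study the CTS algorithm of Wang and Chen [2018] without modification.

> **Algorithm 2: CTS with Beta priors and oracle $A$**
>
> Set $a_i=b_i=1$ for every arm $i$. In round $t=1,2,\dots$:
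> 1. Draw $\theta_{t,i}\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i$.
> 2. Play $S_t=A(\theta_t)$.
> 3. For each $i\in\cup S_t$, independently draw $Y_{t,i}\sim\mathrm{Bernoulli}(X_{t,i})$. Add $Y_{t,i}$ to $a_i$ and $1-Y_{t,i}$ to $b_i$.

## 5 Lower Bound

We first describe a PMC instance that separates $\mathtt{Greedy}$ from every exact oracle. It has $K$ *decoys* and $K$ *optimal units*, and depends on a small constant $\gamma$ and large constants $D$ and $\Lambda$.

Place a $D$-regular bipartite expander between the decoys and the optimal units. For each edge of the expander, create one user shared by its two endpoints. Every other user is private to one unit. The weights are as follows.

| Unit | Shared users | Private users |
|---|---|---|
| Optimal unit | $D$ edges of weight $1$ | $D$ edges of weight $1$ |
| Decoy | $D$ edges of weight $1$ | $6\gamma D$ edges of weight $1$, and $\Lambda$ edges of weight $0$ |

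The optimal units together earn $\mathrm{OPT}(\mu)=2DK$. The decoys together earn $(1+6\gamma)DK$.

The weight-zero edges make the decoys look attractive at first, so they are learned first. After that, an exchange of a few decoys for optimal units does not pay, whatever those units sample. By expansion, almost all of their shared users are still covered by the remaining decoys. An exchange of many decoys does not pay either, unless many unexplored units sample unusually high values in the same round.

$\mathtt{Greedy}$ avoids this trap because it evaluates an optimal unit before the decoys have been placed.

**Theorem 1 (Exact versus greedy).** For every $\varepsilon\in(0,1/2)$ there are constants $d,c,C>0$ such that, for all sufficiently large $K$, there is a PMC instance with $2K$ units, left degrees at most $d$ and right degrees at most $2$, on which the following hold.

(a) For CTS with any exact oracle, with probability at least $1-\varepsilon$,
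$$r(S_t,\mu)\le\big(\tfrac12+\varepsilon\big)\mathrm{OPT}(\mu)\qquad\text{for all }t\le e^{cK}.$$

(b) For CTS with $\mathtt{Greedy}$, we have $R_1(T)\le CK\log T$ for all $T\ge2$.

For small $\varepsilon$, the exact oracle thus makes even the $(1-1/e)$-approximation regret grow linearly for exponentially many rounds. The proof is in Appendix C.

For cost minimization the separation is unbounded, even with linear costs and single-arm units. The following example adapts the two-action examples of Wang and Chen [2018] and Zhang and Combes [2021].

Consider set cover on $k$ elements, with the $k$ singletons at cost $0$ and the whole universe at cost $1$. Almost surely, an exact oracle selects a singleton only if the sampled costs of all $k$ singletons sum to at most $1$. Until this happens, it has probability $1/k!$ in each round. The optimal cost is zero, so $R_\alpha(T)\ge T/2$ for every $\alpha$ and all $T\le k!/2$. With the greedy algorithm of Chvátal [1979], Theorem 4 below bounds the total expected cost by $O(k\log k\sqrt{T\log T})$.

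Our second theorem shows that Definition 1 is also necessary in a general sense. Let $d=1$. Call $A$ a *threshold oracle* if, whenever a unit is rejected at two values of its parameter with the other parameters fixed, the output is constant on the closed interval between those values. When the reward is affine in each parameter, this holds for $\mathtt{Greedy}$ and for exact oracles that break ties by a fixed order.

A *$\lambda$-link* is a family $h$ of maps $h_s:[0,1]^2\to[0,1]$ that are $\lambda$-Lipschitz in the $\ell_1$ norm. It defines a reparametrized problem with two arms per unit, reward $r(S,h(\cdot))$ and oracle $A\circ h$.

**Theorem 2 (Converse).** Fix a problem with $d=1$, a threshold oracle $A$ and $\alpha>0$. The following are equivalent.

(i) $A$ is $\alpha$-approximate in equilibrium.

(ii) There is a constant $C$ such that CTS has $R_\alpha(T)\le C\lambda\sqrt T\log T$ for every $\lambda\ge1$, every $\lambda$-link, every instance of the reparametrized problem and every $T\ge2$.

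The proof is in Appendix D.

## 6 Upper Bound

We measure how far the true means must be moved to make $S_t$ an equilibrium.

**Definition 2 (Errors).** Let
$$\delta_s(\theta_{-s})=\inf\{\|x-\mu_s\|_\infty:\ x\in[0,1]^{s},\ s\notin A(x,\theta_{-s})\}$$
be the distance from $\mu_s$ to the nearest losing bid, with $\inf\emptyset=\infty$. The error of unit $s$ in round $t$ is
$$e_{t,s}=\begin{cases}\|\theta_{t,s}-\mu_s\|_\infty,&s\in S_t,\\ \delta_s(\theta_{t,-s}),&s\notin S_t.\end{cases}$$

**Theorem 3 (CTS learns equilibria).** Run CTS with any oracle. In every round and for every $\xi>0$, the action $S_t$ is an equilibrium at some $\nu$ with $\|\nu_s-\mu_s\|_\infty\le e_{t,s}+\xi$ for all $s$. Moreover, for every unit $s$ and every $\varepsilon\in(0,1]$,
$$\mathbb E\,\#\{t\le T:\ s\in S_t,\ e_{t,s}>\varepsilon\}\le 6L/\varepsilon^2,\tag{1}$$
$$\mathbb E\,\#\{t\le T:\ s\notin S_t,\ e_{t,s}>\varepsilon\}\le\begin{cases}41L/\varepsilon^2,&d=1,\\(9L/\varepsilon)^d,&d\ge2.\end{cases}\tag{2}$$

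These bounds do not depend on $n$, $K$, the reward function or the oracle.

**Theorem 4 (Upper bound).** Suppose that $A$ is $\alpha$-approximate in equilibrium. If $d=1$, then
$$R_\alpha(T)\le(5+18\alpha)B\sqrt{mKTL}\qquad\text{and}\qquad R_\alpha(T)\le\frac{376(1+\alpha)^2B^2mKL}{\Delta_\alpha},$$
where $\Delta_\alpha$ is the smallest positive value of $\alpha\,\mathrm{OPT}(\mu)-r(S,\mu)$ over all actions. If there is no positive value, the regret is zero. If $d\ge2$, then
$$R_\alpha(T)\le5(1+\alpha)Bd\sqrt{nKTL}+18\,\alpha BdKL\,T^{1-1/d}.$$

The proofs are in Appendices E and F. By Lemma 1 and the classical offline guarantees, Theorem 4 applies with the following ratios.

| Problem | Oracle | $\alpha$ | Source of the ratio |
|---|---|---|---|
| Submodular, $K$ units | $\mathtt{Greedy}$ | $1-(1-1/K)^K$ | Nemhauser et al. [1978] |
| Submodular, $K$ units | exact | $1/2$ | Lemma 1(b) |
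| Linear reward, intersection of $p$ matroids | greedy | $1/p$ | Korte and Hausmann [1978] |
| Monotone submodular reward, intersection of $p$ matroids | greedy | $1/(p+1)$ | Fisher et al. [1978] |
| Set cover, sets of size at most $k$ | greedy | $1+\frac12+\dots+\frac1k$ | Chvátal [1979] |

### 6.1 Discussions

**Tightness.** Theorem 1 shows that the ratio $1/2$ for exact oracles cannot be raised to any larger constant that is independent of $d$. For $d=1$, the order $\sqrt{mKT}$ cannot be improved in general. Theorem 4 covers the selection of the best $K$ arms with $\alpha=1$, where this order is a minimax lower bound [Lattimore et al., 2018].

**Comparison with UCB.** For $d=1$, the gap-free bound has the same order as that of combinatorial UCB [Wang and Chen, 2017]. Their result needs the reward to be monotone in the means, and ours does not. Their result allows every $\alpha$-approximate oracle, which Theorem 1 rules out for CTS even when $\alpha=1$.

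**Comparison with Kong et al. [2021].** For a priority oracle, Theorem 3 and Lemma 1 say that $S_t$ is exactly the oracle's output on a nearby instance. Suppose that $d=1$ and that this output is constant within $\ell_\infty$-distance $2\rho$ of $\mu$, where $\rho\le1$. Then the expected number of rounds with $S_t\ne A(\mu)$ is at most $47mL/\rho^2$. This extends their inverse-square dependence on the margin to all priority oracles. Theorem 4 needs no margin at all.

**The unit size.** The number of rounds needed cannot be polynomial in $d$. For $K=1$ the oracle $\mathtt{Greedy}$ is exact, so the known exponential lower bounds for two large disjoint actions apply to it.

### 6.2 Proof Sketch

Bound (1) follows from concentration, because a selected unit is observed. For a rejected unit, the sample may stay far from $\mu_s$ for a very long time. This is why we bound $\delta_s$ in place of the sampling error.

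The event $\delta_s>\varepsilon$ depends only on the samples of the other units. On this event, $s$ is selected whenever its own sample lies within $\varepsilon$ of $\mu_s$. If that has posterior probability $p$, then about $1/p$ such rounds pass before $s$ is observed again. Log-concavity bounds $1/p$ in terms of the inverse posterior density at $\mu_s$, and the binomial likelihood cancels when we take the expectation of that inverse density. Only the arms of one unit enter this calculation.

Finally, we replace the sample of every rejected unit by a losing bid near its true mean. The resulting vector $\nu$ makes $S_t$ an equilibrium. The equilibrium guarantee at $\nu$ and the Lipschitz condition then bound the regret.

### 6.3 Extension to Monotone Rewards

In PMC the reward increases with the means, so a rejected unit only needs to sample values above them. If the means are bounded away from $1$, this gives $\tilde O(\sqrt T)$ regret for every fixed unit size.

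**Theorem 5.** Suppose that $A$ is $\alpha$-approximate in equilibrium, that $r(S,\cdot)$ is nondecreasing in each coordinate, and that $\mu_i\le1-\beta$ for all $i$, where $\beta>0$. Then
$$R_\alpha(T)\le5(1+\alpha)Bd\sqrt{nKTL}+5\alpha BdK\,(3L/\beta)^{d/2}\sqrt{TL}.$$

The proof is in Appendix G.

## 7 Conclusion

The approximation ratio of an oracle does not determine how well CTS performs in polynomially many rounds. With units of bounded size, CTS attains the ratio that the oracle has in equilibrium. Greedy algorithms keep their full guarantee, while exact optimization can fall to $1/2$ for coverage and has no finite ratio for set cover.

Our results concern deterministic oracles, disjoint units and the unmodified algorithm. Two questions remain open. The first is which notion of equilibrium describes CTS with probabilistically triggered arms, where different units share arms. The second is for which problems joint deviations by a few units raise the ratio of an exact oracle to nearly $1$. Theorem 1 shows that coverage is not one of them.

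## Appendix A Notations

Let $\mathcal H_t$ be the history before round $t$, including the bits $Y_{\tau,i}$. Let $N_{t,s}$ be the number of rounds before $t$ in which unit $s$ was selected.

For a fixed unit $s$, list its bit vectors in the order in which they are observed, and extend the list by independent copies after round $T$. Since $S_t$ is chosen before $X_t$ is drawn, these vectors are i.i.d. with independent $\mathrm{Bernoulli}(\mu_i)$ coordinates.

Let $Z_{i,N}$ be the number of ones among the first $N$ bits of arm $i$. After $N$ observations, the sample of arm $i$ has density
$$\pi_{i,N}(x)=(N+1)\binom N{Z_{i,N}}x^{Z_{i,N}}(1-x)^{N-Z_{i,N}},\qquad x\in[0,1].\tag{3}$$
Extended by zero, this density is log-concave on $\mathbb R$.

Each set $\{\delta_s<\varepsilon\}$ is a projection of a Borel set, so $\delta_s$ is Lebesgue measurable. This suffices because the samples have densities. Lemmas 2–4 are stated in Appendix H.

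## Appendix B Proof of Lemma 1

**(a)** We first prove the following fact.

(∗) *If $s\notin A(\theta)$ and $s\notin A(x,\theta_{-s})$, then the two runs build the same list.*

Suppose that the two lists agree so far. Then every unit other than $s$ has the same priority in both runs. Neither run selects $s$. So both append the best other unit if it has finite priority, and both stop otherwise. This proves (∗) by induction.

Now let $\theta$ witness that $S$ is an equilibrium at $\nu$, and let $s_1,\dots,s_k$ be the list built on $\theta$. Apply (∗) with $x=\nu_s$ to each $s\notin S$. After the prefix $s_1,\dots,s_j$, the unit $s$ with parameter $\nu_s$ ranks below $s_{j+1}$ if $j<k$, and has priority $-\infty$ if $j=k$.

These comparisons do not involve the parameters of any other unit outside $S$. The units in $S$ have the same parameters under $\nu$ and $\theta$. By induction, the run on $\nu$ builds $s_1,\dots,s_k$ and stops.

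**(b)** Let $\theta$ witness that $S$ is an equilibrium at $\nu$, and write $f=r(\cdot,\nu)$. Take $s\notin S$ and $u\in S$. Put $\theta'=(\nu_s,\theta_{-s})$ and $S'=A(\theta')$. Since $s\notin S'$ and $A$ is exact,
$$f(S-u+s)=r(S-u+s,\theta')\le r(S',\theta')=r(S',\theta)\le r(S,\theta)=f(S).$$
So no single swap improves $S$ under $\nu$.

The rest is the interchange argument of Nemhauser et al. [1978]. Let $O$ maximize $f$ over $\mathcal S$, and let $s\mapsto u_s$ be a bijection from $O\setminus S$ to $S\setminus O$. Write $f(s\mid P)=f(P+s)-f(P)$. Then
$$f(O)-f(S)\le\sum_{s\in O\setminus S}f(s\mid S)\le\sum_{s\in O\setminus S}f(s\mid S-u_s)\le\sum_{s\in O\setminus S}f(u_s\mid S-u_s)\le f(S).$$
The third inequality is swap optimality. The others follow from monotonicity, submodularity and nonnegativity. ∎

## Appendix C Proof of Theorem 1

Choose $\gamma\le\min\{\varepsilon/4,1/20\}$ with $1/\gamma$ an integer. Set $D=\gamma^{-4}$ and $\eta=\gamma^4/20$. Choose an integer $N_0\ge1$ such that
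$$\psi(N)=2D(1-\gamma)^{N+1}\,\mathbb 1\{N\ge N_0\}\qquad\text{satisfies}\qquad\sum_{N\ge0}\psi(N)\le\eta .$$

By the law of large numbers, there is an integer $\Lambda\ge2D$ with the following property. For every $N<N_0$, a sum of $\Lambda$ independent $\mathrm{Beta}(1,N+1)$ variables exceeds $2D$ with probability at least $1-\eta/N_0$.

Build the instance of Section 5 on the multigraph of Lemma 4. Its left degrees are at most $d=(1+6\gamma)D+\Lambda$, which depends only on $\varepsilon$. Every unit has at most $2D$ edges of weight one, and the optimal units have disjoint sets of users. Hence $\mathrm{OPT}(\mu)=2DK$.

After $N$ observations, an edge of weight one has posterior $\mathrm{Beta}(N+1,1)$ and an edge of weight zero has posterior $\mathrm{Beta}(1,N+1)$.

### C.1 Exact oracles

Let $c=\gamma^4/4$ and $T=\lfloor e^{cK}\rfloor$, with $K$ large enough that $T\ge N_0$. Let $U_t$ be the set of decoys omitted in round $t$, and $V_t$ the set of optimal units selected. These sets have the same size, which we call $j_t$. We will show that $\sum_{t\le T}j_t\le\gamma^2K$ with probability at least $1-\varepsilon$.

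**Step 1: the decoys are learned first.** Call a decoy $u$ *young* in round $t$ if $N_{t,u}<N_0$. Let $W$ count the pairs $(t,u)$ with $t\le T$ in which $u$ is young and omitted.

If a decoy is omitted, the samples on its weight-zero edges sum to at most $2D$. Otherwise, exchanging it for a selected optimal unit would increase $r(\cdot,\theta_t)$. Given $\mathcal H_t$, a young decoy is therefore omitted with probability at most $\eta/N_0$.

There are at most $KN_0+W$ pairs $(t,u)$ in which $u$ is young. Thus $\mathbb EW\le(\eta/N_0)(KN_0+\mathbb EW)$, which gives
$$\mathbb EW\le2\eta K.\tag{4}$$

All decoys are young in the first $N_0$ rounds. Hence $\sum_{t\le N_0}j_t\le W$, and at most $W$ young pairs have $t>N_0$.

**Step 2: unexplored units rarely sample high together.** For an optimal unit $v$, let $\sigma_{t,v}\in[0,2D]$ be the sum of its samples in round $t$. Define
$$F_t=\Big\{\sum_{v:\,N_{t,v}=0}(\sigma_{t,v}-D)^+\le\gamma^2DK\Big\},\qquad C_t=\Big\{\sum_{\tau<t}j_\tau\le\gamma^2K\Big\},$$
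where the first sum is over optimal units.

If $N_{t,v}=0$, then $\sigma_{t,v}$ is a sum of $2D$ uniform variables, with mean $D$ and variance $D/6$. Given $\mathcal H_t$, the terms in the first sum are independent, lie in $[0,D]$, and have mean at most $\sqrt{D/6}\le\gamma^2D/2$. Hoeffding's inequality gives
$$\mathbb P(F_t^c)\le e^{-\gamma^4K/2}.\tag{5}$$

**Step 3: every exchange is charged to badly sampled decoys.** Call a decoy *bad* in round $t$ if it is young, or if one of its weight-one edges has a sample below $1-\gamma$. Let $z_t$ be the number of bad decoys. We claim that
$$j_t\le3z_t/\gamma\qquad\text{on }C_t\cap F_t.\tag{6}$$

Let $S^0$ be the set of all decoys. Since the oracle is exact, comparing the two actions user by user gives
$$0\le r(S_t,\theta_t)-r(S^0,\theta_t)=\Sigma_1+\Sigma_2-\Sigma_3,$$
where

- $\Sigma_1$ sums the samples on the edges from $V_t$ to private users and to users shared with $U_t$;
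- $\Sigma_2$ sums $\theta_{t,(v,w)}(1-\theta_{t,(u,w)})$ over the users $w$ shared by some $v\in V_t$ and a decoy $u\notin U_t$;
- $\Sigma_3$ sums all samples of the decoys in $U_t$.

We bound $\Sigma_1$ in two cases. If $j_t\le\gamma K$, then Lemma 4 and $\sqrt D=\gamma^2D$ give
$$\Sigma_1\le Dj_t+Dj_t^2/K+2\sqrt D\,j_t\le(1+2\gamma)Dj_t.$$
If $j_t>\gamma K$, we use $F_t$ for the unexplored units. By $C_t$, at most $\gamma^2K$ optimal units have been explored, and each has $\sigma_{t,v}-D\le D$. So
$$\Sigma_1\le\sum_{v\in V_t}\sigma_{t,v}\le Dj_t+2\gamma^2DK\le(1+2\gamma)Dj_t.$$

A term of $\Sigma_2$ is at most $\gamma$ unless its decoy is bad. Hence $\Sigma_2\le\gamma Dj_t+Dz_t$.

An omitted decoy that is not bad contributes at least $(1-\gamma)(1+6\gamma)D\ge(1+4\gamma)D$ to $\Sigma_3$. Hence $\Sigma_3\ge(1+4\gamma)Dj_t-2Dz_t$.

Together these bounds give $0\le-\gamma Dj_t+3Dz_t$, which is (6).

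**Step 4: the total number of exchanges is small.** Let $I_t$ be the indicator of $C_t\cap F_t$, and let $J=\sum_{t\le T}I_tj_t$. Let $W'$ count the pairs $(t,u)$ with $t\le T$ and $I_t=1$ in which $u$ is bad but not young. By Step 1 and (6),
$$J\le W+\tfrac3\gamma(W+W').$$

Given $\mathcal H_t$, the indicator $I_t$ depends only on the samples of optimal units, so it is independent of the samples of the decoys. A decoy has at most $2D$ edges of weight one. A union bound over these edges gives
$$\mathbb EW'\le\mathbb E\sum_{t\le T}\sum_{u\in S^0}I_t\,\psi(N_{t,u})\le\eta K+\eta\,\mathbb EJ.$$
For the last inequality, split the pairs according to whether $u$ is selected. The rounds in which $u$ is selected have distinct values of $N_{t,u}$, so they contribute at most $\eta$ per decoy. There are $J$ remaining pairs with $I_t=1$, and each contributes at most $\eta$.

Using (4), we obtain
$$\mathbb EJ\le2\eta K+\tfrac3\gamma\big(3\eta K+\eta\,\mathbb EJ\big)\le\tfrac{10\eta}\gamma K+\tfrac12\mathbb EJ.$$
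Since $J\le KT$, this gives $\mathbb EJ\le\gamma^3K$.

By Markov's inequality and (5), with probability at least $1-\gamma-e^{-cK}$ we have $J\le\gamma^2K$ and all of $F_1,\dots,F_T$ hold. This probability is at least $1-\varepsilon$ for large $K$.

On this event, $I_t=1$ for all $t\le T$, by induction. Indeed, if $I_\tau=1$ for all $\tau<t$, then $\sum_{\tau<t}j_\tau\le J\le\gamma^2K$, so $C_t$ holds. Therefore $\sum_{t\le T}j_t\le\gamma^2K$, and every round $t\le T$ satisfies
$$r(S_t,\mu)\le(1+6\gamma)DK+Dj_t\le\big(\tfrac12+4\gamma\big)\mathrm{OPT}(\mu).$$
This proves (a).

### C.2 The greedy oracle

Call a decoy *inflated* if its samples sum to more than $3D/2$. Let $y_t$ be the number of selected inflated decoys in round $t$.

A decoy has at most $1.3D$ edges of weight one. An inflated decoy therefore has a weight-zero edge with a sample above $D/(5\Lambda)$. By (1),
$$\mathbb E\sum_{t\le T}y_t\le6KL\,(5\Lambda/D)^2.$$

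Let $w_t$ be the number of rejected optimal units $v$ with $e_{t,v}>1/10$. Apply Lemma 2 with the box $[0.9,1]^{2D}$, the events $E_t=\{\delta_v(\theta_{t,-v})>1/10\}$, and $G_N$ the sure event. Here $p_N=(1-0.9^{N+1})^{2D}$, so
$$\mathbb E\sum_{t\le T}w_t\le K\sum_{N\ge0}(1/p_N-1).$$
The series converges, and its value depends only on $D$.

Let $j'_t$ be the number of rejected optimal units, which equals the number of selected decoys. We claim that $j'_t\le4y_t+w_t$. This is clear if every selected decoy is inflated.

Otherwise, consider the first step at which $\mathtt{Greedy}$ selects a decoy that is not inflated. The marginal gain at this step is at most $3D/2$. The preceding list $P$ consists of optimal units and inflated decoys.

Let $v$ be a rejected optimal unit with $e_{t,v}\le1/10$. It has a losing bid $x$ whose entries are all at least $7/8$. By (∗), the run on $(x,\theta_{t,-v})$ builds the same list. So the marginal gain of $v$ after $P$, with bid $x$, is at most $3D/2$.

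If $v$ shares $k_v$ users with the decoys in $P$, this gain is at least $\frac78(2D-k_v)$. Hence $k_v\ge D/4$. Since $\sum_vk_v\le Dy_t$, there are at most $4y_t$ such units, which proves the claim.

The regret in round $t$ is at most $2Dj'_t$. Summing over $t$ proves (b). ∎

## Appendix D Proof of Theorem 2

Assume (i). If $\theta$ witnesses that $S$ is an equilibrium of $A\circ h$ at $\nu$, then $h(\theta)$ witnesses that $S$ is an equilibrium of $A$ at $h(\nu)$. So $A\circ h$ is $\alpha$-approximate in equilibrium. The reparametrized problem has $d=2$ and Lipschitz constant $\lambda B$, and Theorem 4 gives (ii).

Now assume that (i) fails. Then some $\theta$ witnesses an equilibrium $S$ at some $\nu$ with
$$g=\alpha\,\mathrm{OPT}(\nu)-r(S,\nu)>0.$$
Define a $\lambda$-link by
$$h_s(x_1,x_2)=\theta_s+(\nu_s-\theta_s)\big(1-\lambda(1-\min\{x_1,x_2\})\big)^+,$$
and give every arm mean $1$. The true rewards are then $r(\cdot,\nu)$.

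For $s\in S$, the map $h_s$ is constantly $\theta_s$. For $s\notin S$, its value lies between $\theta_s$ and $\nu_s$, and it equals $\theta_s$ unless both arguments exceed $1-1/\lambda$.

Suppose that only $S$ has been played so far. Then the units outside $S$ deviate from $\theta_s$ independently, each with probability at most $\lambda^{-2}$. If at most one of them deviates, the threshold property shows that the output is again $S$.

So each round leaves $S$ with probability at most $n^2\lambda^{-4}/2$. For $T=\lfloor\lambda^4/n^2\rfloor$ we get $R_\alpha(T)\ge gT/2$, which is of order $\lambda^4$. Statement (ii) would give $O(\lambda^3\log\lambda)$, a contradiction for large $\lambda$. ∎

## Appendix E Proof of Theorem 3

For $s\in S_t$, set $\nu_s=\theta_{t,s}$. For $s\notin S_t$, the set in the definition of $\delta_s(\theta_{t,-s})$ contains $\theta_{t,s}$. So we can choose a losing bid $\nu_s$ within distance $e_{t,s}+\xi$ of $\mu_s$. Then $\theta_t$ witnesses that $S_t$ is an equilibrium at $\nu$. The same observation shows that, for every unit,
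$$e_{t,s}\le\|\theta_{t,s}-\mu_s\|_\infty.\tag{7}$$

Now fix $s$ and $\varepsilon$, and put $M=5L/\varepsilon^2$.

**Exceptional rounds.** Let $G_{i,N}=\{|Z_{i,N}-N\mu_i|\le\sqrt{NL}\}$. By Hoeffding's inequality, $\mathbb P(G_{i,N}^c)\le2e^{-2L}$.

Hoeffding's inequality also bounds the binomial probability in (3). For $N\ge1$ it gives
$$\pi_{i,N}(x)\le(N+1)e^{-2N(x-Z_{i,N}/N)^2}.$$
For $1\le N<T$, a sample from $\pi_{i,N}$ is therefore farther than $\sqrt{L/N}$ from $Z_{i,N}/N$ with probability at most $Te^{-2L}$.

Call round $t$ *exceptional* if a sample of unit $s$ has such a deviation in round $t$, or if $G_{i,N}$ fails for some $i\in s$ and $N<T$. The expected number of exceptional rounds is at most $3dT^2e^{-2L}\le3/4$.

In any other round with $N_{t,s}\ge1$, inequality (7) gives $e_{t,s}\le2\sqrt{L/N_{t,s}}$. Since $L\ge1$, a round that is not exceptional satisfies
$$e_{t,s}>\varepsilon\ \Longrightarrow\ N_{t,s}+1\le M.\tag{8}$$

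**Rounds in which $s$ is selected.** These rounds have distinct values of $N_{t,s}$. By (8), the expectation in (1) is at most $M+1\le6L/\varepsilon^2$.

**Rounds in which $s$ is rejected.** Apply Lemma 2 with
$$I=\{x\in[0,1]^s:\|x-\mu_s\|_\infty\le\varepsilon\},\qquad E_t=\{\delta_s(\theta_{t,-s})>\varepsilon\}.$$
Take $G_N=\bigcap_{i\in s}G_{i,N}$ if $N+1\le M$, and $G_N=\emptyset$ otherwise.

Let $p_{i,N}$ be the mass that $\pi_{i,N}$ gives to $[\mu_i-\varepsilon,\mu_i+\varepsilon]$. By (8) and the independence of the arms in $s$, the expectation in (2) is at most
$$1+\sum_{N:\,N+1\le\min\{M,T\}}\ \prod_{i\in s}\mathbb E\Big[\frac{\mathbb 1\{G_{i,N}\}}{p_{i,N}}\Big].\tag{9}$$

By (3), the value of $\pi_{i,N}(\mu_i)$ on the event $Z_{i,N}=z$ is $(N+1)\mathbb P(Z_{i,N}=z)$. The event $G_{i,N}$ allows at most $1+2\sqrt{NL}$ values of $z$. Summing over those of positive probability gives
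$$\mathbb E\Big[\frac{\mathbb 1\{G_{i,N}\}}{\pi_{i,N}(\mu_i)}\Big]\le\frac{1+2\sqrt{NL}}{N+1}\le\sqrt{\frac{5L}{N+1}}.$$
The last step uses $(1+2\sqrt{NL})^2\le5(1+NL)\le5(N+1)L$. The same cancellation underlies the prior-posterior ratio martingale of Waudby-Smith and Ramdas [2020].

By Lemma 3, $1/p_{i,N}\le2+2/(\varepsilon\,\pi_{i,N}(\mu_i))$ almost surely. For $N+1\le M$ it follows that
$$\mathbb E\Big[\frac{\mathbb 1\{G_{i,N}\}}{p_{i,N}}\Big]\le2+2\sqrt{\frac M{N+1}}\le4\sqrt{\frac M{N+1}}.$$
The right side is at least $1$ and $|s|\le d$. Hence (9) is at most
$$1+\sum_{1\le j\le\min\{M,T\}}(16M/j)^{d/2}.$$

If $d=1$, this is at most $1+8M\le41L/\varepsilon^2$.

If $d\ge2$, then $\sum_{j\le T}j^{-d/2}\le1+\ln T\le L\le L^{d/2}$. The bound is then at most $1+80^{d/2}(L/\varepsilon)^d\le(9L/\varepsilon)^d$. ∎

## Appendix F Proof of Theorem 4

Let $S^*$ be optimal under $\mu$, and let $g_t=(\alpha\,r(S^*,\mu)-r(S_t,\mu))^+$. The vector $\nu$ of Theorem 3 satisfies $r(S_t,\nu)\ge\alpha\,r(S^*,\nu)$. Apply Assumption 2 to both actions and let $\xi\to0$. This gives
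$$g_t\le(1+\alpha)Bd\sum_{s\in S_t}e_{t,s}+\alpha Bd\sum_{s\in S^*\setminus S_t}e_{t,s}.\tag{10}$$

We use $e_{t,s}=\int_0^1\mathbb 1\{e_{t,s}>\varepsilon\}\,d\varepsilon$, together with the identity
$$\int_0^\infty\min\{H,(\kappa/\varepsilon)^q\}\,d\varepsilon=\tfrac q{q-1}\,\kappa H^{1-1/q}\qquad(q>1).\tag{11}$$

There are at most $KT$ pairs $(t,s)$ with $s\in S_t$. By (1) and (11),
$$\mathbb E\sum_{t\le T}\sum_{s\in S_t}e_{t,s}\le\int_0^1\min\{KT,6nL/\varepsilon^2\}\,d\varepsilon\le5\sqrt{nKTL}.\tag{12}$$

For each of the at most $K$ units $s\in S^*$, (2) and (11) give
$$\mathbb E\sum_{t\le T}\mathbb 1\{s\notin S_t\}\,e_{t,s}\le\begin{cases}13\sqrt{TL},&d=1,\\18L\,T^{1-1/d},&d\ge2.\end{cases}$$
Substituting into (10) proves both gap-free bounds. For $d=1$ we also use $K\le n=m$.

For the gap-dependent bound, let $d=1$. We use the reverse amortization of Wang and Chen [2017]. Put $\varepsilon_0=\Delta_\alpha/(4(1+\alpha)BK)$. If $g_t>0$, then $g_t\ge\Delta_\alpha$. Since $|S_t\cup S^*|\le2K$, inequality (10) gives
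$$g_t\le2g_t-\Delta_\alpha\le2(1+\alpha)B\sum_{s\in\mathcal U}(e_{t,s}-\varepsilon_0)^+.$$

By (1) and (2), every unit satisfies
$$\mathbb E\sum_{t\le T}(e_{t,s}-\varepsilon_0)^+\le\int_{\varepsilon_0}^\infty\frac{47L}{\varepsilon^2}\,d\varepsilon=\frac{47L}{\varepsilon_0}.$$
Summing over the $m$ units gives $R_\alpha(T)\le376(1+\alpha)^2B^2mKL/\Delta_\alpha$. ∎

## Appendix G Proof of Theorem 5

Define the one-sided distance
$$\delta_s^+(\theta_{-s})=\inf\Big\{\max_{i\in s}(\mu_i-x_i)^+:\ s\notin A(x,\theta_{-s})\Big\}\le\delta_s(\theta_{-s}).$$

Construct $\nu$ as in Appendix E, now using losing bids that nearly attain $\delta_s^+$. By monotonicity and Assumption 2,
$$r(S^*,\mu)\le r(S^*,\nu)+B\sum_{i\in\cup S^*}(\mu_i-\nu_i)^+.$$
So (10) holds with $\delta_s^+(\theta_{t,-s})$ in place of $e_{t,s}$ in its second sum. Its first sum is still bounded by (12).

Fix $s$ and $\varepsilon\in(0,1]$. On the event $E_t=\{\delta_s^+(\theta_{t,-s})>\varepsilon\}$, every bid in $I=\prod_{i\in s}[\mu_i,1]$ wins.

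Let $\Phi_{i,N}$ be the distribution function of $\mathrm{Bin}(N,\mu_i)$, and put $Q_{i,N}=\Phi_{i,N}(Z_{i,N})$. A sample from $\pi_{i,N}$ is distributed as the $(Z_{i,N}+1)$-th smallest of $N+1$ uniform variables. Hence the posterior mass of $[\mu_i,1]$ is
$$p_{i,N}=\Phi_{i,N+1}(Z_{i,N})\ge(1-\mu_i)\,Q_{i,N}\ge\beta\,Q_{i,N}.$$

We have $\mathbb P(Q_{i,N}\le x)\le x$ for all $x\ge0$. Let $G'_{i,N}=\{Q_{i,N}\ge e^{-2L}\}$. Then
$$\mathbb E\Big[\frac{\mathbb 1\{G'_{i,N}\}}{p_{i,N}}\Big]\le\frac1\beta\Big(1+\int_1^{e^{2L}}\frac{dx}x\Big)\le\frac{3L}\beta.$$

Declare all rounds exceptional also when $G'_{i,N}$ fails for some $i\in s$ and $N<T$. This adds at most $dT^2e^{-2L}\le1/4$ to their expected number. Apply Lemma 2 with $G_N=\bigcap_{i\in s}G'_{i,N}$ for $N+1\le M$, and $G_N=\emptyset$ otherwise. Together with (8), this gives
$$\mathbb E\,\#\{t\le T:\ s\notin S_t,\ \delta_s^+(\theta_{t,-s})>\varepsilon\}\le1+M(3L/\beta)^d\le\frac{6L\,(3L/\beta)^d}{\varepsilon^2}.$$

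By (11), each $s\in S^*$ contributes at most $5(3L/\beta)^{d/2}\sqrt{TL}$ to the expected total of the second sum in (10). This proves the theorem. ∎

## Appendix H Technical Lemmas

The first lemma is the comparison argument of Agrawal and Goyal [2013], stated for one unit and an arbitrary oracle.

**Lemma 2.** Fix a unit $s$ and a box $I\subseteq[0,1]^s$ of positive volume. Let $p_N$ be the posterior probability of $I$ after $N$ observations of $s$, and let $G_N$ be an event determined by those observations. Let $E_t$ be an event determined by $\theta_{t,-s}$, on which $s\in A(x,\theta_{t,-s})$ for all $x\in I$. Then
$$\mathbb E\sum_{t\le T}\mathbb 1\{E_t,\ s\notin S_t,\ G_{N_{t,s}}\}\le\sum_{N=0}^{T-1}\mathbb E\Big[\mathbb 1\{G_N\}\Big(\frac1{p_N}-1\Big)\Big].$$

*Proof.* Write $p=p_{N_{t,s}}$. Given $\mathcal H_t$, the event $E_t$ is independent of $\theta_{t,s}$. Therefore
$$\mathbb P(E_t,\ s\notin S_t\mid\mathcal H_t)\le(1-p)\,\mathbb P(E_t\mid\mathcal H_t),\qquad\mathbb P(s\in S_t\mid\mathcal H_t)\ge p\,\mathbb P(E_t\mid\mathcal H_t).$$
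The left side of the claim is thus at most
$$\mathbb E\sum_{t\le T}\mathbb 1\{s\in S_t\}\,\mathbb 1\{G_{N_{t,s}}\}\Big(\frac1{p_{N_{t,s}}}-1\Big).$$
Each value of $N_{t,s}$ occurs in at most one round with $s\in S_t$, which gives the claim. ∎

**Lemma 3.** Let $\pi$ be a log-concave probability density on $\mathbb R$ with $\pi(y)>0$. Then for every $\varepsilon>0$,
$$\int_{y-\varepsilon}^{y+\varepsilon}\pi\ge\tfrac12\min\{1,\varepsilon\,\pi(y)\}.$$

*Proof.* Suppose that $\pi(y+\varepsilon)\ge\pi(y)/2$ or $\pi(y-\varepsilon)\ge\pi(y)/2$. By log-concavity, $\pi\ge\pi(y)/2$ on the corresponding half of the interval, and the claim follows.

Otherwise, log-concavity gives $\pi(x+\varepsilon)\le\pi(x)/2$ for all $x\ge y$, and $\pi(x-\varepsilon)\le\pi(x)/2$ for all $x\le y$. Integrating both inequalities shows that the mass outside $[y-\varepsilon,y+\varepsilon]$ is at most $1/2$. ∎

**Lemma 4 (Marcus et al., 2018).** For every $D\ge3$ and every $K$, there is a $D$-regular bipartite multigraph with $K$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$. Consequently, any two sets of $j$ vertices on opposite sides are joined by at most $Dj^2/K+2\sqrt D\,j$ edges.

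The second statement is the expander mixing lemma. It follows by splitting each of the two indicator vectors into a constant part and a part orthogonal to the constants. Parallel edges create distinct users in Section 5, so the PMC graph itself is simple.
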